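# Reconstructing Hidden Regulators through Unknown Nonlinear Responses: Exact Identifiability Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network Component Analysis (NCA) recovers the hidden inputs of a bipartite network by combining a linear model with prior knowledge of the connectivity. In this paper we determine when the inputs can be recovered without the linear model. Each output is an unknown function of its regulators, the regulators range over a box, and nothing is assumed about their statistics. The results hold for *typical* responses, that is, arbitrary $C^1$ functions perturbed by almost any polynomial of an explicit degree. I) We give a criterion on the topology that can be tested in polynomial time. When it holds, the inputs are determined up to a monotone rescaling of each, among all continuous and injective alternatives with the same number of regulators. When it fails, they are not determined on small operating ranges. II) Under the same criterion, the prior connectivity can be replaced by the number of regulators of each gene. A second exact criterion tells when the true network is the unique sparsest one, in the lexicographic order of in-degrees. III) For bi-Lipschitz models that satisfy the criteria, a sufficiently small fitting error $\varepsilon$ gives the exact topology and an error of at most $\varepsilon^c$ in the inputs, for some $c>0$. With $L\ge3$ regulators, $L+1$ absent connections can be enough for identifiability, whereas the linear model needs at least $L(L-1)$.

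**Index Terms**

System identification, Network models, Nonlinear latent variable models, Identifiability.

## I. INTRODUCTION

Expression assays measure the outputs of a regulatory network, while the transcription factor activities that drive them remain hidden. Any reconstruction of these activities rests on a constraint that singles out one explanation of the data.

Two kinds of constraint are in common use. Statistical methods require the hidden signals to be uncorrelated or independent. Regulators seldom behave this way, and under nonlinear mixing even independence is insufficient [3]. Structural methods use the fact that each gene responds to few regulators. NCA [1], [2] is of the second kind, and makes no statistical assumption on the signals.

Boscolo, Sabatti, Liao and Roychowdhury [1] start from a nonlinear input-output model, but develop their theory for its linear approximation. They take the connectivity as known and study errors in it by simulation. Two questions remain. Which networks are identifiable when the responses are unknown nonlinear functions? How much of the connectivity has to be supplied?

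The closest work gives sufficient conditions. Moran *et al.* [4] require each latent factor to have outputs that depend on it alone, and Kim and Zhou [5] recover the latent structure under a condition of the same type. Zheng, Ng and Zhang [6] treat smooth invertible mixtures of independent sources. Their structural condition is that no source has its targets contained in those of another, which is hypothesis (iii) of [1, Theorem 2]. They add a span assumption on the Jacobian that also involves the estimated model. This work is extended in [7] to undercomplete mixtures and partly dependent sources. Nonlinear networks have also been studied with observed inputs [8], [9], which is the information missing here. To our knowledge, no necessary and sufficient condition was available for the nonlinear model with hidden inputs and no distributional assumption.

We obtain such a condition by counting coincidences. A competing explanation has its own coordinates, and a finite grid in those coordinates gives many states in which genes take equal values. Typical responses can produce no more coincidences than there are degrees of freedom in the states. This inequality is modeled on Hrushovski's predimension [10] and Zilber's generic functions [11], and we prove it by the perturbation method of Sauer, Yorke and Casdagli [12]. Testing a coordinate system on finite grids is an idea from web geometry [13]. The argument takes no derivatives of the competing model, so that model need not be smooth.

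Section II introduces the model and Section III states the criteria. Section IV treats finite and noisy data. Section V compares the criteria with those of the linear theory, and gives a counterexample to [1, Theorem 2]. The proofs are in the Appendix.

## II. THE MODEL

Let $L\ge2$ hidden activities $p=(p_1,\dots,p_L)$ range over $\mathcal X=[0,1]^L$. Write $[L]=\{1,\dots,L\}$, and let $p_S$ denote the coordinates of $p$ indexed by $S$. The $N$ measured outputs are

$$e_n=f_n(p_{S_n}),\qquad n=1,\dots,N, \tag{1}$$

where the responses $f_n$ are unknown. Linear responses give the NCA model $E=AP$.

*Definition 1 (Regulatory Pattern):* A pattern is a family $\mathcal R=(S_1,\dots,S_N)$ of nonempty subsets of $[L]$. The in-degree of gene $n$ is $s_n=|S_n|$, and $k=\max_n s_n$. The *targets* of $J\subseteq[L]$ form the set $T(J)=\{n:S_n\cap J\ne\emptyset\}$, and $T_l=T(\{l\})$. Gene $n$ is an *anchor* of regulator $l$ if $S_n=\{l\}$.

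The linear theory draws the connection strengths at random. The next definition plays the same role for functions.

*Definition 2 (Typical Responses):* Fix $C^1$ functions $f_n^0$ and positive $C^1$ functions $w_n$ of $p_{S_n}$, and an integer $\Delta\ge(L+3)^{k+1}$. Let

$$f_n=f_n^0+w_nh_n, \tag{2}$$

where $h_n$ is a polynomial in $p_{S_n}$ of degree less than $\Delta$. A statement holds for *typical responses* if, for every such choice of $f^0$, $w$ and $\Delta$, it holds for Lebesgue-almost every coefficient vector of $h=(h_1,\dots,h_N)$.

The definition covers arbitrarily small random perturbations of any $C^1$ kinetic law, and random polynomials of degree $\Delta-1$. It also covers independent Gaussian processes with squared exponential kernel. Indeed, such a process is $e^{-|x|^2/2}\sum_\alpha \xi_\alpha x^\alpha/\sqrt{\alpha!}$ with independent standard normal $\xi_\alpha$, and one can condition on the terms of degree at least $\Delta$.

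Each regulator can be rescaled by a monotone function without changing the outputs. We ask whether this is the only ambiguity.

*Definition 3 (Competing Decomposition):* Let $\mathcal X_0\subseteq\mathcal X$ be an open box. A competing decomposition on $\mathcal X_0$ consists of a pattern $\mathcal R'=(S'_n)$ on $L$ regulators, a continuous injective map $q:\mathcal X_0\to\mathbb R^L$, and arbitrary functions $g_n$, such that

$$f_n(p_{S_n})=g_n\big(q(p)_{S_n'}\big),\qquad p\in\mathcal X_0,\quad n=1,\dots,N. \tag{3}$$

It is *equivalent* to the true decomposition if there are a permutation $\pi$ and continuous strictly monotone functions $\varphi_l$ such that $S'_n=\pi(S_n)$ and $q_{\pi(l)}=\varphi_l(p_l)$ for all $n$ and $l$.

We write $s'_n=|S'_n|$. Only the set of attained states enters (3), so the regulators may be statistically dependent in any way that fills a box.

## III. NETWORK IDENTIFIABILITY CRITERIA

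The following definition describes a group of regulators whose effect can be absorbed into the responses.

*Definition 4 (Redundant Module):* A redundant module is a pair $(J,K)$ with $\emptyset\ne J\subseteq K\subseteq[L]$ and $|K|\ge2$, such that:

- i) no regulator in $J$ has an anchor;
- ii) every target $n$ of $J$ is either *outer*, meaning $S_n\supseteq K$, or *inner*, meaning $S_n\subsetneq K$;
- iii) at most $|J|$ targets of $J$ are inner.

An outer target can undo any mixing of the regulators in $K$, so it carries no information about them individually. By iii), the inner targets are too few to supply that information. This is the only obstruction.

*Theorem 1 (Nonlinear Identifiability):* For typical responses the following hold.

- a) If $\mathcal R$ has no redundant module, then on every open box, every competing decomposition with $s'_n\le s_n$ for all $n$ is equivalent to the true one.
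- b) If $\mathcal R$ has a redundant module, then on every sufficiently small box around almost every state, there is a competing decomposition with $\mathcal R'=\mathcal R$ that is not equivalent to the true one.

Part a) includes the case $\mathcal R'=\mathcal R$ of known connectivity. Thus the same networks are identifiable whether one knows *which* regulators control each gene or only *how many*. The exceptional set of responses does not depend on the competitor.

The criterion simplifies for a broad class of patterns, including those in which all genes have the same in-degree.

*Corollary 1 (Non-Nested Patterns):* Suppose that no $S_n$ with $s_n\ge2$ is a proper subset of another $S_{n'}$. Then $\mathcal R$ has no redundant module if and only if:

- i) $T_l\not\subseteq T_j$ whenever $l\ne j$;
- ii) $|T(J)|>|J|$ for every nonempty set $J$ of regulators without anchors.

If even the in-degrees are unknown, one can look for the sparsest explanation. Sort the in-degrees of each pattern in decreasing order, and say that $\mathcal R'$ is *no denser* than $\mathcal R$ if its list is lexicographically at most that of $\mathcal R$. One further obstruction then appears.

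*Definition 5 (Exchangeable Regulator):* A regulator $l$ is exchangeable if it has exactly one anchor, and has another target $n$ such that $S_n\subseteq S_{n'}$ for every target $n'$ of $l$ other than the anchor.

*Theorem 2 (Unknown Topology):* For typical responses the following hold.

- a) If $\mathcal R$ has no redundant module and no exchangeable regulator, then on every open box, every competing decomposition whose pattern is no denser than $\mathcal R$ is equivalent to the true one.
- b) Otherwise, on every sufficiently small box around almost every state, there is a competing decomposition that is no denser and is not equivalent.

Theorems 1 and 2 are proved in Appendices A to C. Their conditions can be tested without enumerating subsets.

*Proposition 1 (Testing the Criteria):* The existence of a redundant module, and that of an exchangeable regulator, can be decided in time polynomial in $N$ and $L$.

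Corollary 1 and Proposition 1 are proved in Appendix E.

## IV. REGULATORY NETWORK ESTIMATION FRAMEWORK

### A. Stability

A map $g$ is $\Lambda$-bi-Lipschitz if $\Lambda^{-1}|y-y'|\le|g(y)-g(y')|\le\Lambda|y-y'|$ for all $y,y'$. It has pattern $\mathcal R'$ if each $g_n$ depends only on $y_{S'_n}$.

*Theorem 3 (Stable Reconstruction):* For typical responses, whenever $f=(f_1,\dots,f_N)$ is bi-Lipschitz on $\mathcal X$, the following holds. For every $\Lambda$ there are $c,\varepsilon_0>0$ with the property below.

Let $\mathcal R,\mathcal R'$ satisfy the hypotheses of Theorem 1a) or Theorem 2a). Let $0<\varepsilon\le\varepsilon_0$, and let $g:[0,1]^L\to\mathbb R^N$ be $\Lambda$-bi-Lipschitz with pattern $\mathcal R'$. Suppose that every point $g(y)$ lies within distance $\varepsilon$ of $f(\mathcal X)$. Then $S'_n=\pi(S_n)$ for a permutation $\pi$ and all $n$, and there are continuous functions $\varphi_l$ such that

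$$|p_l-\varphi_l(y_{\pi(l)})|\le\varepsilon^c\qquad\text{whenever }|f(p)-g(y)|\le\varepsilon .$$

The proof is in Appendix D. It does not give an explicit value of $c$.

### B. Reconstruction from Finitely Many Experiments

Let $f$ be as in Theorem 3 and $\Lambda$-bi-Lipschitz, and let $\mathcal R$ satisfy Theorem 2a). Suppose that $M$ output vectors are measured, each with error at most $\varepsilon/2$, and that their noiseless values form an $\varepsilon/2$-net of $f(\mathcal X)$.

Consider all $\Lambda$-bi-Lipschitz maps $g$ on $[0,1]^L$ whose image is within Hausdorff distance $\varepsilon$ of the data. Select one whose pattern has the lexicographically smallest list of in-degrees. Represent each measurement by a point $y$ such that $g(y)$ is within $\varepsilon$ of it.

The true map is a candidate, so the selected pattern is no denser than $\mathcal R$. Theorem 3 then applies with $2\varepsilon$ in place of $\varepsilon$. For small $\varepsilon$, the estimator returns the exact topology, and it returns the activities, up to relabeling and rescaling, with error at most $(2\varepsilon)^c$. For independent experiments whose states have a density bounded below on $\mathcal X$, the net has radius $O((\log M/M)^{1/L})$ almost surely. The error is then bounded by a positive power of $1/M$ plus a positive power of the noise level.

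## V. EXAMPLES

### A. Two Small Networks

The pattern

$$\{1,2\},\ \{2,3\},\ \{1,3\},\ \{1,2,3\}$$

satisfies conditions i) and ii) of Corollary 1, but it is nested. It has the redundant module $J=K=\{1,2,3\}$, and the first three genes can serve locally as the regulators. If the last gene is changed to $\{1,2\}$, Corollary 1 applies and the network becomes identifiable. The linear model with this second pattern is not identifiable, as the next paragraph shows.

### B. Comparison with the Linear Model

Linear identifiability requires at least $L-1$ zeros in every column of $A$. Otherwise a nontrivial combination of the other columns vanishes on those rows, and can be added to the column without changing the pattern. At least $L(L-1)$ connections must therefore be absent.

Now take $L\ge3$ and $N=L+1$. Let gene $n\le L$ depend on every regulator except $n$, and let gene $L+1$ depend on every regulator except the first. Each regulator has at least two targets, any two regulators together have all $L+1$, and no target set contains another. By Corollary 1 and Theorem 2, the regulators and the topology are identifiable for typical responses, although only $L+1$ connections are absent.

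Conversely, every pattern that is non-redundant in the sense of [1, Definition 3] has no redundant module (Appendix E). The nonlinear criterion therefore admits strictly more networks.

### C. A Counterexample to the Simplified Linear Criterion

Theorem 2 of [1] asserts linear identifiability when $N\ge L$, every column of $A$ has at least $L-1$ zeros, and no target set contains another. The pattern

$$\{1,2\},\ \{1,2\},\ \{2,3\},\ \{1,3\},\ \{4\},\ \{4\}$$

satisfies these hypotheses. However, if $\mathbf a_l$ is column $l$ of $A$, the vector $a_{33}\mathbf a_2-a_{32}\mathbf a_3$ vanishes in rows 3, 5 and 6. Any multiple of it can be added to $\mathbf a_1$, so the linear decomposition is not essentially unique. The proof in [1] assumes that a random matrix with no zero column has full column rank, which fails here. The rank criterion of [2] is unaffected. By Corollary 1, this same network is identifiable for typical nonlinear responses.

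## VI. DISCUSSION

For typical responses, the linear approximation discards information that is useful for identification. The nonlinear model needs fewer absent connections, and under the criteria above it does not need to be told where they are.

The results have several limits. The regulators must fill a box, which a single time course does not do. The negative parts of Theorems 1 and 2 concern small operating ranges, and we do not exclude that a large range removes the ambiguity in some cases. The degree in Definition 2 is sufficient, but is not claimed to be minimal. Finally, the criteria are efficiently testable, but we give no efficient implementation of the estimator in Section IV.

## APPENDIX

### A. The Counting Inequality

For a finite set $Z$ of states, let $Z_l$ and $Z_S$ denote its projections on coordinate $l$ and on the coordinates in $S$. The central estimate is

$$\sum_{n=1}^N\big(|Z_{S_n}|-|f_n(Z)|\big)\ \le\ \sum_{l=1}^L|Z_l| . \tag{4}$$

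Every term on the left is nonnegative. We prove (4) in a quantitative form. Call $Z$ *$\delta$-separated* if distinct elements of each $Z_l$ differ by at least $\delta$.

*Lemma 1:* For typical responses there are $\gamma,\beta>0$ such that, for every $0<\delta\le1$:

- i) Let $Z\subset\mathcal X$ be $\delta$-separated, with $|Z|\le\Delta$. Partition each $Z_{S_n}$ into $c_n$ classes, and suppose that $\sum_n(|Z_{S_n}|-c_n)>\sum_l|Z_l|$. Then some $f_n$ differs by at least $\gamma\delta^\beta$ at two points of one class.
- ii) If $n$ is an anchor, then $f_n$ oscillates by at least $\gamma\delta^\beta$ on every subinterval of $[0,1]$ of length $\delta$.

In particular, (4) holds for every $Z\subset\mathcal X$ with $|Z|\le\Delta$.

*Proof:* Number the points of $Z$. There are finitely many ways to specify which coordinates coincide and how the sets $Z_{S_n}$ are partitioned. Fix one, and put

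$$a=\sum_n(|Z_{S_n}|-c_n),\qquad b=\sum_l|Z_l|,\qquad a>b .$$

The set $Z$ is described by the vector $\zeta\in[0,1]^b$ of its distinct coordinate values. Choose a base point in each class. Let $R(\zeta,h)\in\mathbb R^a$ list the differences between the values of $f_n$ at the other points of each class and at its base point.

Restrict the coefficient vector $h$ to a fixed ball. Then $R$ is Lipschitz in $\zeta$, uniformly in $h$, and affine in $h$.

Suppose that $Z$ is $\delta$-separated, and let $z\in Z_{S_n}$. For each other $z'\in Z_{S_n}$, choose a coordinate $j$ in which they differ, and multiply together the factors $(p_j-z'_j)/(z_j-z'_j)$. The product has degree less than $\Delta$ and coefficients $O(\delta^{-\Delta})$. It equals 1 at $z$ and vanishes at the other points. Since $w_n$ is bounded away from zero, the linear part of $h\mapsto R(\zeta,h)$ has a right inverse of norm $O(\delta^{-\Delta})$. Hence, for fixed $\zeta$, the set of $h$ with $|R(\zeta,h)|\le\eta$ has measure $O((\eta\delta^{-\Delta})^a)$.

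For $\eta\le1$, the set of $\delta$-separated $\zeta$ contains an $\eta$-net of size $O(\eta^{-b})$. The set of $h$ for which *some* such $\zeta$ has $|R(\zeta,h)|\le\eta$ therefore has measure

$$O(\eta^{a-b}\delta^{-a\Delta})=O(\eta\,\delta^{-a\Delta}).$$

Take $\delta=2^{-i}$ and $\eta=\delta^{a\Delta+1}$. By the Borel–Cantelli lemma, almost every $h$ lies in only finitely many of these sets. Separation at one scale implies separation at all smaller scales, so $|R|\ge\gamma\delta^{a\Delta+1}$ for some $\gamma>0$ and all $\delta\le1$. Taking the finitely many specifications and an increasing sequence of balls proves i).

For ii), use the same argument with the single class $u,\ u+v,\ u+2v,\ u+3v$, where $v\ge\delta/3$. Here $\zeta=(u,v)$, so $a=3$ and $b=2$.

Finally, (4) follows from i) by partitioning each $Z_{S_n}$ into the level sets of $f_n$. ∎

### B. Separation of Variables

We state the main step over an arbitrary ordered field $\mathbb K$, with its order topology. Theorems 1 and 2 use $\mathbb K=\mathbb R$, and Theorem 3 uses a larger field. A function *depends on $y_j$* on a box if it takes different values at two points of the box that differ only in coordinate $j$.

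*Proposition 2:* Let $\mathcal R,\mathcal R'$ satisfy the hypotheses of Theorem 1a) or Theorem 2a). Let $B\subset\mathbb K^L$ be an open box, and let $\psi:B\to\mathbb K^L$ be continuous and injective. Let $f_n$ be functions of the coordinates in $S_n$, defined on $\psi(B)$, such that $f_n\circ\psi$ depends only on $y_{S'_n}$. Assume:

- (P1) Inequality (4) holds for every $Z\subset\psi(B)$ with $|Z|\le\Delta$.
- (P2) If $n$ is an anchor of $l$, and $\psi_l$ is not constant on an axis-parallel segment of $B$, then $f_n\circ\psi$ is not constant on that segment.
- (P3) On every open sub-box, and for every $K\subseteq[L]$, at least $|K|$ of the functions $\psi_l$ depend on some $y_j$ with $j\in K$.

Then there is a unique permutation $\pi$ with $S'_n=\pi(S_n)$ for all $n$, and $\psi_l$ depends only on $y_{\pi(l)}$.

*Proof:* Put $m=L+3$. We will use that $T_l\not\subseteq T_j$ for $l\ne j$, since otherwise $(\{l\},\{l,j\})$ would be a redundant module. In particular the target sets are distinct, so at most one permutation satisfies $S'_n=\pi(S_n)$ for all $n$.

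*Step 1: dependence sets.* Call an open sub-box *regular* if, for every $l$ and $j$, either $\psi_l$ does not depend on $y_j$ on that box, or it depends on $y_j$ on each of its open sub-boxes. Every open sub-box contains a regular one. To find it, shrink the box whenever this removes a dependence, which can happen at most $L^2$ times.

Fix a regular box. Let $D_l$ be the set of coordinates on which $\psi_l$ depends there, and let $V_n$ be the corresponding set for $f_n\circ\psi$. Put $U_n=\bigcup_{l\in S_n}D_l$. Then $V_n\subseteq U_n\cap S'_n$, and (P2) gives

$$V_n=U_n=D_l\qquad\text{if $n$ is an anchor of $l$.} \tag{5}$$

By (P3) and Hall's marriage theorem, there is a permutation $\pi$ with $\pi(l)\in D_l$ for all $l$. Relabel the coordinates $y_j$, and $\mathcal R'$ with them, so that $l\in D_l$. Then $S_n\subseteq U_n$.

*Step 2: counting on a grid.* We claim that, for every $D\subseteq[L]$ with $1\le|D|\le k+1$,

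$$\#\{n: D\subseteq U_n,\ D\not\subseteq V_n\}\ \le\ \#\{l:D\subseteq D_l\}. \tag{6}$$

Form a grid in the regular box by choosing $m$ values for each coordinate in $D$ and one value for every other coordinate. Regard these values as parameters.

Let $y,y'$ be grid points that use different parameters in a coordinate $j\in D_l$. The condition $\psi_l(y)\ne\psi_l(y')$ is open in the parameters. It is also dense. If equality held on an open set of parameters, we could move $y_j$ without moving $y'$, and $\psi_l$ would not depend on $y_j$ on some sub-box. A finite intersection of dense open sets is nonempty, so we can choose a grid satisfying all these conditions.

Let $Z$ be the image of this grid under $\psi$, and let $d=|D|$. Then $|Z|\le m^d\le\Delta$. Denote the left and right sides of (6) by $a$ and $b$. Each of the $a$ genes has $|Z_{S_n}|=m^d$ and $|f_n(Z)|\le m^{d-1}$. Each of the $b$ regulators has $|Z_l|\le m^d$, and the other regulators have $|Z_l|\le m^{d-1}$. By (4),

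$$a(m^d-m^{d-1})\le bm^d+(L-b)m^{d-1}.$$

Thus $(a-b)(m-1)\le L$. Since $m-1>L$, this proves (6).

*Step 3: genes of large in-degree.* Under either hypothesis $\mathcal R'$ is no denser than $\mathcal R$, so $|V_n|\le s'_n\le k$. Put $\kappa=\max_l|D_l|$.

First, $\kappa\le k$. Otherwise there is a set $D$ of size $k+1$ for which $J=\{l:D\subseteq D_l\}$ is nonempty. By (5), no member of $J$ has an anchor. Every target of $J$ is counted on the left of (6), so $|T(J)|\le|J|$. Then $(J,[L])$ is a redundant module, a contradiction.

Next apply (6) to sets of size $\kappa+1$, for which its right side is zero. This gives

$$|U_n|>\kappa\ \Longrightarrow\ V_n=U_n. \tag{7}$$

Call a gene *large* if $s_n>\kappa$. For a large gene, (7) gives $s'_n\ge|U_n|\ge s_n$. The large genes occupy the first places in the sorted list of $\mathcal R$. The lexicographic inequality therefore forces $s'_n=s_n$ for every large gene, $s'_n\le\kappa$ for every other gene, and

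$$\#\{n:s'_n=\kappa\}\le\#\{n:s_n=\kappa\}. \tag{8}$$

Consequently $U_n=S_n$ for large genes. By (7), $|U_n|\le\kappa$ for all other genes.

*Step 4: $\kappa=1$.* Suppose that $\kappa\ge2$. For each $K\subseteq[L]$ of size $\kappa$, put

$$J_K=\{l:D_l=K\}\subseteq K,\qquad G_K=\{n:U_n=K\}.$$

A target of $J_K$ is either large, in which case $S_n=U_n\supseteq K$, or belongs to $G_K$, in which case $S_n\subseteq K$. Hence every subset of $J_K$ satisfies condition ii) of Definition 4 with this $K$, and its inner targets lie in $G_K$. By (6), at most $|J_K|$ genes of $G_K$ have $V_n\ne K$.

Assume the hypotheses of Theorem 1a), and choose $K$ with $J_K\ne\emptyset$. An anchor has $|V_n|\le s'_n\le1$, so by (5) no member of $J_K$ has one. An inner target has $|V_n|\le s_n<\kappa$, so there are at most $|J_K|$ inner targets. Thus $(J_K,K)$ is a redundant module, a contradiction.

Assume instead the hypotheses of Theorem 2a). Among the genes of $G_K$, let $\alpha_K$ count those with $S_n=K$, let $\sigma_K$ count the others, and let $\nu_K$ count those with $V_n=K$. Then

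$$\nu_K\ge\alpha_K+\sigma_K-|J_K|. \tag{9}$$

A gene counted by $\nu_K$ has $s'_n=\kappa$. A gene with $s_n=\kappa$ is counted by $\alpha_{S_n}$. The sets $G_K$ are disjoint, so (8) gives $\sum_K\nu_K\le\sum_K\alpha_K$.

If $J_K=\emptyset$, then (9) gives $\nu_K\ge\alpha_K$. Since some $J_K$ is nonempty, we reach a contradiction by showing that $\nu_K>\alpha_K$ whenever $J_K\ne\emptyset$.

By (9), this is clear if $\sigma_K>|J_K|$. Each anchored member of $J_K$ contributes an anchor to $\sigma_K$. If $J_K$ has unanchored members, their inner targets outnumber them, because there is no redundant module. None of those targets is an anchor, so in that case $\sigma_K>|J_K|$.

In the remaining case every member of $J_K$ is anchored and $\sigma_K=|J_K|$. Each $l\in J_K$ then has exactly one anchor, and all its other targets have $S_n\supseteq K$. A gene with $S_n=K$ would make $l$ exchangeable, so $\alpha_K=0$. On the other hand, (5) gives $\nu_K\ge|J_K|\ge1$. This completes the contradiction.

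Hence $\kappa=1$, so $D_l=\{l\}$ and $U_n=S_n$. By (5) and (7), $V_n=S_n$ for every gene. Thus $S_n\subseteq S'_n$, and equality holds because $\mathcal R'$ is no denser.

*Step 5: from regular boxes to all of $B$.* By uniqueness, the same permutation is obtained on every regular box, and we may take it to be the identity. The union $O$ of the regular boxes is open and dense in $B$. Near each point of $O$, the map $\psi$ is a product of injective functions of one variable.

Let $s_n\ge2$, and let $y,y'\in B$ satisfy $y_{S_n}=y'_{S_n}$. We claim that

$$\psi(y)_{S_n}=\psi(y')_{S_n}. \tag{10}$$

Suppose not. After a small common translation, we may assume that $y,y'\in O$. Choose two coordinates in $S_n$. Let $H$ be an $m\times m$ grid of small displacements in these two coordinates, and put

$$Z=\psi(y+H)\cup\psi(y'+H).$$

Then $|Z|\le2m^2\le\Delta$. If the displacements are small enough, $|Z_{S_n}|=2m^2$. Since $f_n\circ\psi$ depends only on $y_{S_n}$, we have $|f_n(Z)|\le m^2$. Also $\sum_l|Z_l|\le4m+2(L-2)$. Inequality (4) now gives $m^2\le4m+2L-4$, which is false for $m=L+3$. This proves (10).

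Finally, let $j\ne l$. If $l$ has an anchor, (P2) shows that $\psi_l$ does not depend on $y_j$ on $B$. Otherwise choose $n\in T_l\setminus T_j$. Then $s_n\ge2$, and (10) gives the same conclusion. ∎

### C. Proof of Theorems 1 and 2

*Parts a).* By invariance of domain, $q(\mathcal X_0)$ is open and $\psi=q^{-1}$ is continuous. We apply Proposition 2, with $\mathbb K=\mathbb R$, on each open box in $q(\mathcal X_0)$.

Property (P1) is Lemma 1. Property (P2) follows from Lemma 1ii) and the intermediate value theorem.

For (P3), we use the Borsuk–Ulam theorem: a continuous map from the sphere $S^{r-1}$ to $\mathbb R^{r-1}$ takes equal values at some pair of antipodal points. Suppose that fewer than $|K|$ components of $\psi$ depend on the coordinates in $K$ on some sub-box. Apply the theorem to those components, on a small sphere in the directions $K$. The other components are constant on this sphere, so $\psi$ is not injective, a contradiction.

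Thus $\psi$ is locally a product of continuous injective functions of one variable, with a fixed permutation $\pi$. Locally, $q_{\pi(l)}$ is therefore a strictly monotone function of $p_l$ alone. Since $\mathcal X_0$ is a box, the same holds throughout $\mathcal X_0$.

*Parts b).* At a fixed state, the derivatives $\partial f_n/\partial p_l$ with $l\in S_n$ are a surjective affine function of the coefficients of $h$. By Fubini's theorem, for typical responses and almost every state, all these derivatives are nonzero. So is every Jacobian minor whose genes and regulators can be perfectly matched. Fix such a state.

Let $(J,K)$ be a redundant module with $J$ minimal under inclusion, and let $G$ be its set of inner targets. Every nonempty proper subset of $J$ has more inner targets than elements. There are two cases.

If $G=\emptyset$, then $J=\{l\}$. Choose $j\in K\setminus\{l\}$, put $q_l=p_l+p_j$, and leave the other coordinates unchanged. Every target of $l$ is a target of $j$, so this is a competing decomposition with pattern $\mathcal R$.

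Otherwise $|G|=|J|$, and Hall's theorem gives a bijection $\lambda:G\to J$ with $\lambda(n)\in S_n$. Put

$$q_{\lambda(n)}=f_n(p_{S_n})\quad(n\in G),\qquad q_l=p_l\quad(l\notin J).$$

The vector $q_K$ depends only on $p_K$. By the inverse function theorem, $p_K\mapsto q_K$ is injective on small boxes. Each inner target equals one of its new regulators. For an outer target, $q_{S_n}$ determines $p_{S_n}$. For every other gene, $q_{S_n}=p_{S_n}$. Hence (3) holds with $\mathcal R'=\mathcal R$.

In both cases some coordinate of $q$ depends on at least two true regulators. In the second case this is because no inner target is an anchor. The decomposition is therefore not equivalent to the true one.

It remains to treat an exchangeable regulator $l$, with anchor $n_0$ and target $n$ as in Definition 5. Put $q_l=f_n(p_{S_n})$ and leave the other coordinates unchanged. On small boxes $q_{S_n}$ determines $p_{S_n}$. Thus (3) holds with $S'_n=\{l\}$, $S'_{n_0}=S_n$, and all other sets unchanged. The sorted in-degrees are the same, and $q_l$ depends on at least two regulators. ∎

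### D. Proof of Theorem 3

Suppose that the conclusion fails for some $\Lambda$. For each $i\ge1$, choose a counterexample $g^{(i)}$ with error $\varepsilon_i\le2^{-i}$ and exponent $c=1/i$. Passing to a subsequence, we may assume that all these maps have the same pattern $\mathcal R'$.

Extend each coordinate of $f^{-1}$ to a Lipschitz function on $\mathbb R^N$, and truncate it to $[0,1]$. This gives a Lipschitz map $F:\mathbb R^N\to\mathcal X$ with $F\circ f=\mathrm{id}$. Put $\psi^{(i)}=F\circ g^{(i)}$. For a constant $C$ independent of $i$, the map $\psi^{(i)}$ is $C$-Lipschitz and

$$|f(\psi^{(i)}(y))-g^{(i)}(y)|\le C\varepsilon_i,\qquad |\psi^{(i)}(y)-\psi^{(i)}(y')|\ge C^{-1}|y-y'|-C\varepsilon_i. \tag{11}$$

We pass to a field in which powers of $\varepsilon_i$ vanish, in the manner of Robinson's asymptotic numbers [14]. Fix a nonprincipal ultrafilter on the indices, and say "most $i$" for a set belonging to it. Call a real sequence $(x_i)$

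- *moderate* if, for every $c>0$, $|x_i|\le\varepsilon_i^{-c}$ for most $i$;
- *negligible* if, for some $c>0$, $|x_i|\le\varepsilon_i^{c}$ for most $i$.

The negligible sequences form an ideal in the ring of moderate sequences. A moderate sequence that is not negligible has a moderate reciprocal, defined for most $i$. The quotient is therefore a field $\mathbb K$, ordered by comparison for most $i$.

Uniformly Lipschitz maps preserve negligible differences. Hence $f$, $(g^{(i)})$ and $(\psi^{(i)})$ induce Lipschitz maps $f$, $g$ and $\psi$ on the unit cube of $\mathbb K^L$. By (11), $f\circ\psi=g$ and $\psi$ is injective. We now verify the three hypotheses of Proposition 2.

(P1) Suppose that $Z$ violates (4) over $\mathbb K$, with $|Z|\le\Delta$. Choose one representing sequence in $[0,1]$ for each distinct coordinate value. For most $i$, this gives a real set $Z^{(i)}$ with the same coincidences of coordinates. It is $\delta_i$-separated, where $(\delta_i)$ is not negligible. Partition its projections according to the level sets of the $f_n$ over $\mathbb K$. Lemma 1i) gives two points of one class whose values differ by at least $\gamma\delta_i^\beta$. There are finitely many pairs, so the same pair occurs for most $i$. Its values differ in $\mathbb K$, a contradiction.

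(P2) Suppose that $\psi_l$ takes different values at two points of an axis-parallel segment. On the corresponding real segments, $\psi_l^{(i)}$ covers intervals of non-negligible length. By Lemma 1ii), we can choose two points on each real segment at which the values of $f_n\circ\psi^{(i)}$ differ by a non-negligible amount. These sequences define two points of the segment at which $f_n\circ\psi$ differs.

(P3) Suppose that fewer than $|K|$ components of $\psi$ depend on the coordinates in $K$ on some sub-box. Take a sphere in those directions inside the sub-box, and represent it by real spheres of non-negligible radius. For each $i$, the Borsuk–Ulam theorem gives antipodal points at which those components of $\psi^{(i)}$ agree. We obtain two distinct points over $\mathbb K$ at which all components of $\psi$ agree. This contradicts injectivity.

Proposition 2 gives $S'_n=\pi(S_n)$, and shows that $\psi_l$ depends only on $y_{\pi(l)}$. By continuity this holds on the closed cube. It follows that

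$$\omega_i=\max_l\ \max\big\{|\psi_l^{(i)}(y)-\psi_l^{(i)}(y')|:\ y_{\pi(l)}=y'_{\pi(l)}\big\}$$

is negligible, since the maximizers define points over $\mathbb K$.

Put $\varphi_l^{(i)}(t)=\psi_l^{(i)}(t,\dots,t)$. If $|f(p)-g^{(i)}(y)|\le\varepsilon_i$, applying $F$ gives $|p-\psi^{(i)}(y)|\le C\varepsilon_i$, after enlarging $C$ if necessary. Hence

$$|p_l-\varphi_l^{(i)}(y_{\pi(l)})|\le C\varepsilon_i+\omega_i .$$

The right side is negligible, so it is at most $\varepsilon_i^{1/i}$ for most $i$. This contradicts the choice of the counterexamples. ∎

### E. Properties of the Criteria

*Proof of Corollary 1:* If i) fails, then $(\{l\},\{l,j\})$ is a redundant module. If ii) fails, then $(J,[L])$ is one.

Conversely, let $(J,K)$ be a redundant module. Its inner targets have in-degree at least two, so by hypothesis it cannot have both inner and outer targets. If all targets are outer, then $T_l\subseteq T_j$ for $l\in J$ and $j\in K\setminus\{l\}$, and i) fails. If all are inner, then $|T(J)|\le|J|$, and ii) fails. ∎

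*Proof of Proposition 1:* Exchangeability is checked directly from Definition 5.

Let $(J,K)$ be a redundant module, and let $l\in J$. Since $J\subseteq K$, the outer targets of $J$ are exactly the genes $n\in T_l$ with $s_n\ge|K|$. Let $K^*$ be the intersection of their sets $S_n$, or $[L]$ if there are none. Then $K^*\supseteq K$, and $(J,K^*)$ is also a redundant module. It is therefore enough to examine at most $L^2$ candidates $K^*$, one for each choice of $l$ and $|K|$.

For a candidate of size at least two, let $J^*$ be the set of unanchored regulators in $K^*$ all of whose targets are inner or outer. We must decide whether some nonempty $J\subseteq J^*$ has at most $|J|$ inner targets. By Hall's theorem, this happens exactly when, for some $l\in J^*$, the set $J^*$ together with a second copy of $l$ cannot be matched into the inner targets. This takes at most $L$ bipartite matching computations. ∎

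*Comparison with linear non-redundancy:* The condition of [1, Definition 3] is that, after deleting any column $j$ of $A$ and the rows in $T_j$, the remaining columns are independent. We show that a redundant module violates it. Take $(J,K)$ with $J$ minimal, and let $G$ be its set of inner targets. Deleting the targets of any $j\in K$ removes all outer targets.

If $G=\emptyset$, choose $j\in K\setminus J$. The single column in $J$ becomes zero.

If $|G|=|J|$ and some $j\in K\setminus J$ regulates a gene of $G$, the $|J|$ columns in $J$ are left with at most $|J|-1$ nonzero rows.

Otherwise all regulators of the genes in $G$ lie in $J$, so $|J|\ge2$. By minimality, each $j\in J$ has at least two targets in $G$. After deleting them, the $|J|-1$ columns in $J\setminus\{j\}$ have at most $|J|-2$ nonzero rows. In every case the remaining columns are dependent. ∎
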